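\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\trip}{\vert\!\vert\!\vert}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\etrap}{\epsilon_{\mathrm{trap}}}
\newcommand{\echeb}{\epsilon_{\mathrm{cheb}}}
\newcommand{\egrid}{\epsilon_{\mathrm{grid}}}
\newcommand{\eF}{\epsilon_{\mathcal{F}}}

\title{A short error analysis for the Fourier approximation\\ of non-stationary Mat\'ern kernels}
\author{Claude}
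\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound behind Kielstra and Lindsey's
log-linear algorithm for Gaussian process regression with non-stationary
kernels. Up to an explicit factor, each entry of their approximate kernel
is the Chebyshev interpolant of one entire function of two length scales.
It therefore suffices to compare this function with the true kernel at
real scales and to bound its modulus at complex scales. The argument
covers every Mat\'ern parameter $\nu>0$, whereas one step of the original
proof needs $\nu>d/2$. It also removes the prefactors that grow as the
discretization is refined, and it makes explicit a dependence of the
implied constant on the length scales, which we show to be unavoidable.
\end{abstract}

\section{Introduction}

Gaussian process regression on $N$ scattered points in $\R^{d}$ requires
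linear solves with a dense $N\times N$ kernel matrix. When these are done
iteratively, most of the work goes into matrix-vector products, and it
pays to replace the kernel $\K$ by an approximation $\tilde{\K}$ that can
be applied quickly. The accuracy of the products is then governed by the
uniform error in the kernel.

For stationary kernels, Greengard, Rachh, and Barnett \cite{GRB} obtain
$\tilde{\K}$ by sampling the Fourier transform of $\K$ on an equispaced
grid, and they analyze the error in \cite{BGR}. Kielstra and Lindsey
\cite{KL} extend this approach to the isotropic non-stationary kernels of
Paciorek and Schervish \cite{PS}, whose length scale $\sigma(x)$ varies
in space. They combine quadrature for a Gaussian mixture, Chebyshev
interpolation in the value of $\sigma$, and a Fourier grid. Their main
result \cite[Theorem 14]{KL} bounds the total error.

To our knowledge, the only previous proof of that theorem is the one in
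\cite{KL}. It follows the construction through a chain of integral
operators, using five lemmas. Because interpolation sits in the middle of
the chain, its error has to be propagated through an operator product,
and the Fourier error has to be propagated through a double sum of
Lagrange polynomials. Both errors are then summed against mixture weights
whose total stays bounded only if $\nu>d/2$ (see Remark \ref{rem:nu}).

Our strategy is to move the interpolation to the end. Without
interpolation, an entry of $\tilde{\K}$ is an explicit finite sum of
exponentials in $\sigma^{2}(x)+\sigma^{2}(y)$. Poisson summation compares
this sum with $\K$, and no Lagrange polynomial takes part in the
comparison. We then interpolate \emph{the finite sum itself}, for which
we need only a crude bound on its modulus at complex scales. That bound
follows from a geometric observation: the relevant Bernstein ellipse lies
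in the sector $|\arg z|\leq\pi/6$, so the complex Gaussians are dominated
by real ones. One inequality for Gaussian lattice sums then controls
aliasing, truncation, and interpolation alike. The two propagation lemmas
\cite[Lemmas 10 and 13]{KL} are no longer needed, and neither is any
estimate on the size of the Lagrange polynomials.

The tools themselves are borrowed. The split into aliasing and truncation
errors, and the device that proves our lattice inequality, come from
\cite[Proposition 1 and Theorem 2]{BGR}. The contour shift for the
trapezoidal rule is classical \cite{TW}, and we use it on the same strip
as \cite[Lemma 4]{KL}. The ellipse is that of \cite[Lemma 6]{KL}, where it
is placed in the wider sector $|\arg z|\leq\pi/4$. Treating a tensor
product interpolant one variable at a time is standard; see, e.g.,
\cite{GM}. What we add is the reordering and the sector bound that goes
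with it. No lemma of \cite{KL} or \cite{BGR} is assumed.

\subsection{Outline}

Section \ref{sec:prelim} fixes the kernels and recalls the classical
facts that we use. Section \ref{sec:approx} defines $\tilde{\K}$ and
rewrites it as an interpolant. Section \ref{sec:error} states the
estimates and the main theorem, which are proved in Appendices
\ref{app:lemmas} and \ref{app:main}. Appendix \ref{app:scales}, which is
not needed for the proof, gives two examples concerning the implied
constant.

\section{Preliminaries\label{sec:prelim}}

Let $\sigma(x)$ take values in $J:=[\smin,\smax]\subset(0,\infty)$, and
put $\kappa:=\smax/\smin$. As in \cite{KL}, the weight $w$ satisfies
$|w|\leq1$ on $[-1,1]^{d}$, and the kernel is
\begin{equation}
\K(x,y)=w(x)\,w(y)\,(2\pi s)^{-d/2}\,
\varphi\!\left(\frac{|x-y|}{\sqrt{s}}\right),
\qquad s=\sigma^{2}(x)+\sigma^{2}(y).\label{eq:K}
\end{equation}
Here $\varphi$ is either the squared exponential
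$\varphi(r)=e^{-r^{2}/2}$ or the Mat\'ern function
$\varphi(r)=2(z/2)^{\nu}K_{\nu}(z)/\Gamma(\nu)$, where $z=\sqrt{2\nu}\,r$
and $\nu>0$. In the Mat\'ern case, substituting $e^{t}=ze^{p}/2$ in the
formula $K_{\nu}(z)=\frac{1}{2}\int_{\R}e^{\nu p-z\cosh p}\,dp$
\cite[(10.32.9)]{DLMF} gives
\begin{equation}
\varphi(r)=\int_{\R}e^{-\frac{r^{2}}{2\chi^{2}(t)}}\,u(t)\,dt,\qquad
u(t):=\frac{e^{\nu t-e^{t}}}{\Gamma(\nu)},\qquad
\chi(t):=\frac{e^{t/2}}{\sqrt{\nu}}.\label{eq:mixture}
\end{equation}

We rely on two further classical facts. The first is Poisson summation
\cite[Chapter VII]{SW}. With the convention
$\hat{f}(\omega)=\int f(z)e^{-2\pi i\omega\cdot z}\,dz$, every Schwartz
function on $\R^{d}$ satisfies
\[
\sum_{\n\in\Z^{d}}f(z+\n)=\sum_{\n\in\Z^{d}}\hat{f}(\n)\,e^{2\pi i\n\cdot z}.
\]

The second is the error bound for Chebyshev interpolation. Let
$\bar{\sigma}$ be the midpoint of $J$, and let
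$q:=(\kappa-1)/(\kappa+1)$. For $N_{\sigma}\geq1$, the Chebyshev-Lobatto
nodes of $J$ are $\sigma_{k}=\bar{\sigma}\,[1+q\cos(\pi k/N_{\sigma})]$,
$k=0,\ldots,N_{\sigma}$. Denote their Lagrange polynomials by $P_{k}$,
and set
\[
If:=\sum_{k}f(\sigma_{k})P_{k},\qquad
\Lambda_{N_{\sigma}}:=\max_{J}\sum_{k}|P_{k}|\ \geq1.
\]
The Bernstein ellipse of $J$ with parameter $1/q$ is the curve
\begin{equation}
z(\phi)=\frac{\bar{\sigma}}{2}\left(2+e^{i\phi}+q^{2}e^{-i\phi}\right),
\qquad\phi\in[0,2\pi].\label{eq:ellipse}
\end{equation}
Let $E$ be the closed region that it bounds. By \cite[Theorem 8.2]{ATAP},
every entire function $f$ satisfies
\begin{equation}
\max_{J}|f-If|\leq\echeb\max_{E}|f|,\qquad
\echeb:=\frac{4q^{N_{\sigma}}}{q^{-1}-1}
=2(\kappa-1)\left(\frac{\kappa-1}{\kappa+1}\right)^{N_{\sigma}}.\label{eq:cheb}
\end{equation}
(If $\kappa=1$, there is a single node, interpolation is exact, and
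$\echeb=0$.)

\section{Approximation of the kernel\label{sec:approx}}

We recall the approximation of \cite[Section 3]{KL} and then put it in
the form that we will analyze.

\subsection{Numerical integration in $t$}

Choose $t_{\min}<t_{\max}$ and $N_{t}\geq1$. Let
$\Delta t=(t_{\max}-t_{\min})/N_{t}$, and let $t_{j}=t_{\min}+j\Delta t$
for $j\in\Z$. For $j=0,\ldots,N_{t}$, the trapezoidal rule for
\eqref{eq:mixture} has widths $\chi_{j}:=\chi(t_{j})$ and weights
$u_{j}:=u(t_{j})\Delta t$, with $u_{0}$ and $u_{N_{t}}$ halved. We write
$\chi_{\min}=\chi_{0}$ and $\chi_{\max}=\chi_{N_{t}}$. For the squared
exponential there is a single term: $N_{t}=t_{\min}=t_{\max}=0$ and
$u_{0}=\chi_{0}=1$.

\subsection{Interpolation in $\sigma$ and Fourier discretization}

Define
\[
\mathcal{B}_{j}(x,z):=w(x)\left[2\pi\sigma^{2}(x)\right]^{-d/2}
\sum_{k}P_{k}(\sigma(x))\,e^{-\frac{|x-z|^{2}}{2\sigma_{k}^{2}\chi_{j}^{2}}},
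\]
and let $\hat{\mathcal{B}}_{j}(x,\omega)$ be its Fourier transform in
$z$. Choose an index set $\G=\{-M,\ldots,M\}^{d}$ and a grid spacing
$\Delta\omega>0$, which we abbreviate as $h$. Written entrywise, the
approximate kernel \cite[(3.19)]{KL} is
\begin{equation}
\tilde{\K}(x,y):=\sum_{j=0}^{N_{t}}u_{j}\chi_{j}^{-d}\,h^{d}\sum_{\n\in\G}
\overline{\hat{\mathcal{B}}_{j}(x,h\n)}\,\hat{\mathcal{B}}_{j}(y,h\n).\label{eq:Ktilde}
\end{equation}

\subsection{Summary}

From now on we fix $x,y\in[-1,1]^{d}$ and put $r:=x-y$. Define the entire
functions
\begin{equation}
Q(s):=\sum_{j=0}^{N_{t}}u_{j}\,(\chi_{j}h)^{d}\sum_{\n\in\G}
e^{-2\pi^{2}s\chi_{j}^{2}h^{2}|\n|^{2}}e^{2\pi ih\n\cdot r},\qquad
H(a,b):=(ab)^{d}\,Q(a^{2}+b^{2}).\label{eq:Q}
\end{equation}
The formula for the Fourier transform of a Gaussian gives
\[
\hat{\mathcal{B}}_{j}(x,\omega)=w(x)\,\sigma(x)^{-d}\chi_{j}^{d}\,
e^{-2\pi i\omega\cdot x}\sum_{k}P_{k}(\sigma(x))\,\sigma_{k}^{d}\,
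e^{-2\pi^{2}\sigma_{k}^{2}\chi_{j}^{2}|\omega|^{2}}.
\]
Insert this into \eqref{eq:Ktilde} and move the sums over the
interpolation nodes to the outside. If $I_{1}$ and $I_{2}$ denote $I$
acting in the first and second variable, the result is the exact identity
\begin{equation}
\tilde{\K}(x,y)=w(x)\,w(y)\,(ab)^{-d}\,(I_{1}I_{2}H)(a,b),\qquad
a=\sigma(x),\quad b=\sigma(y).\label{eq:identity}
\end{equation}

\section{Error analysis\label{sec:error}}

We measure errors in the norm
$\trip\mathcal{A}\trip:=\sup_{x,y\in[-1,1]^{d}}|\mathcal{A}(x,y)|$.
Identity \eqref{eq:identity} leaves two stages:
\begin{itemize}
\item[(1)] comparing $Q(s)$ with $(2\pi s)^{-d/2}\varphi(|r|/\sqrt{s})$
for real $s$, and
\item[(2)] comparing $H$ with its interpolant $I_{1}I_{2}H$.
\end{itemize}

Fix $\alpha>0$, $\delta\in(0,1)$, and $\tau>0$. Throughout we assume, as
in \cite[Theorem 14]{KL}, that $\Delta t\leq\tau$ and
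$\Delta\omega\leq\frac{1}{8}$. The letter $C$ denotes constants that
depend only on $d,\nu,\alpha,\delta,\tau$.

\begin{defn}
Let $\rho_{\min}=\smin\chi_{\min}$, $\rho_{\max}=\smax\chi_{\max}$, and
$\lambda=\rho_{\max}/\rho_{\min}\geq1$. Following \cite{KL}, set
\begin{align*}
\etrap & :=e^{-\alpha t_{\max}}+e^{\nu t_{\min}}
+e^{-\frac{(1-\delta)\pi^{2}}{\Delta t}},\\
\eF & :=\lambda^{d}\,e^{-[2\pi\rho_{\min}M\Delta\omega]^{2}}
+e^{-\left[\frac{1}{4\rho_{\max}\Delta\omega}\right]^{2}},
\end{align*}
with $\etrap:=0$ for the squared exponential. Let $\egrid\leq\eF$ be the
same expression as $\eF$ without the factor $\lambda^{d}$. Finally, let
$D:=(1+\smax\Delta\omega)^{d}$.
\end{defn}

Both stages use the following two elementary inequalities.

\begin{lem}
\label{lem:sums}For every $\theta>0$ and every integer $m\geq0$,
\begin{equation}
\sum_{\n\in\Z^{d},\ |\n|_{\infty}\geq m}e^{-\pi\theta^{2}|\n|^{2}}
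\leq2d\,(1+\theta^{-1})^{d}\,e^{-\pi\theta^{2}m^{2}}.\label{eq:lattice}
\end{equation}
Moreover,
\begin{equation}
\sum_{j=0}^{N_{t}}u_{j}\,(1+\smax\chi_{j}h)^{d}\leq CD.\label{eq:weights}
\end{equation}
\end{lem}

\noindent This lemma and the next two are proved in Appendix
\ref{app:lemmas}.

\subsection{Stage (1)}

For real $s$, the sum $Q(s)$ is a trapezoidal rule in both $\omega$ and
$t$. We apply Poisson summation once in each.

\begin{lem}
\label{lem:real}For all $s\in[2\smin^{2},2\smax^{2}]$,
\[
\left|(2\pi s)^{d/2}Q(s)-\varphi\left(|r|/\sqrt{s}\right)\right|
\leq C\left(\etrap+D\,\egrid\right).
\]
\end{lem}

\subsection{Stage (2)}

For $a,b\in E$ we will see that $\mathrm{Re}(a^{2}+b^{2})\geq|ab|$. Thus
\eqref{eq:lattice} bounds $H$ on $E\times E$, and \eqref{eq:cheb} can be
applied in each variable.

\begin{lem}
\label{lem:complex}On $J\times J$,
\[
|H-I_{1}I_{2}H|\leq CD\,\smax^{d}\,
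\min\{\Lambda_{N_{\sigma}},1+\echeb\}\,\echeb.
\]
\end{lem}

\subsection{Synthesizing the bounds}

Adding the two estimates gives the main theorem. Its second assertion is
\cite[Theorem 14]{KL}.

\begin{thm}
\label{thm:main}Let $\K$ be the kernel \eqref{eq:K}, either of Mat\'ern
type with any $\nu>0$ or of squared-exponential type, and let
$\tilde{\K}$ be given by \eqref{eq:Ktilde}. If $\Delta t\leq\tau$ and
$\Delta\omega\leq\frac{1}{8}$, then
\begin{equation}
\trip\K-\tilde{\K}\trip\leq C\smin^{-d}\left(\etrap
+D\kappa^{d}\min\{\Lambda_{N_{\sigma}},1+\echeb\}\,\echeb
+D\,\egrid\right).\label{eq:main}
\end{equation}
Consequently,
\begin{equation}
\trip\K-\tilde{\K}\trip=O\left(\smin^{-d}\,\etrap
+\Lambda_{N_{\sigma}}\,\rho_{\max}^{d}\,\echeb
+N_{\sigma}^{2}\,\kappa^{d}\left[\frac{\chi_{\max}}{\smin}\right]^{d}\eF\right),\label{eq:KL}
\end{equation}
where the first term is absent for the squared exponential. The implied
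constant depends only on the problem data $d,\nu,\smin,\smax$ and on
$\alpha,\delta,\tau$. It is independent of the adjustable parameters
$t_{\min},t_{\max},N_{t},N_{\sigma},M,\Delta\omega$.
\end{thm}

\noindent See Appendix \ref{app:main} for the proof. The factors
$N_{\sigma}^{2}$, $\lambda^{d}$, and $\chi_{\max}^{d}$ of \eqref{eq:KL} do
not appear in \eqref{eq:main}, and the minimum there is at most $2$ once
$\echeb\leq1$.

\begin{rem}
\label{rem:scales}In \cite{KL}, $\smin$ and $\smax$ are listed among the
fixed data of the problem, although the big-$O$ convention names only $d$
and $\nu$. The constant in \eqref{eq:KL} must be allowed to depend on the
scales: Appendix \ref{app:scales} shows that otherwise the bound is false,
both for small and for large scales. For $t_{\max}\geq0$ our proof gives
the constant $CD\max\{1,\smin^{-2d}\}$. The factor $\smin^{-2d}$
corresponds to the normalization $[2\pi\sigma^{2}]^{-d/2}$ of
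$\mathcal{B}_{j}$, which is dropped in the proof of \cite[Lemma 10]{KL}.
\end{rem}

\begin{rem}
\label{rem:nu}The argument in \cite[Appendix F]{KL} uses
$\sum_{j}u_{j}\chi_{j}^{-d}=O(1)$. Since $u\chi^{-d}$ is comparable to
$e^{(\nu-d/2)t}$ for $t\leq0$, this fails as $t_{\min}\to-\infty$ whenever
$\nu\leq d/2$. That range includes the exponential kernel
$\nu=\frac{1}{2}$ in every dimension. In \eqref{eq:Q} the negative powers
of $\chi_{j}$ have cancelled before any estimate is made, so no
restriction on $\nu$ arises.
\end{rem}

\appendix

\part*{Appendices}

\section{Proofs of technical lemmata\label{app:lemmas}}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
Comparison with an integral gives
$\sum_{k\in\Z}e^{-\pi\theta^{2}k^{2}}\leq1+\theta^{-1}$. If
$|\n|_{\infty}\geq m$, then some coordinate of $\n$ equals $\pm(m+k)$ with
$k\geq0$, and $(m+k)^{2}\geq m^{2}+k^{2}$. Summing over the $2d$ choices
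of coordinate and sign gives \eqref{eq:lattice}.

Next, $(1+\smax\chi_{j}h)^{d}\leq D(1+\chi_{j})^{d}$, which settles
\eqref{eq:weights} for the squared exponential. In the Mat\'ern case we
have $u(t)(1+\chi(t))^{d}\leq Ce^{-\nu|t|}$, and
$\Delta t\sum_{j\in\Z}e^{-\nu|t_{j}|}\leq2(\tau+\nu^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
\emph{The sum over $\n$.} Put $\theta_{j}:=\sqrt{2\pi s}\,\chi_{j}h$. Then
$(2\pi s)^{d/2}Q(s)=\sum_{j}u_{j}S_{j}$, where
\[
S_{j}:=\theta_{j}^{d}\sum_{\n\in\G}e^{-\pi\theta_{j}^{2}|\n|^{2}}e^{2\pi ih\n\cdot r}.
\]
If $\G$ is replaced by $\Z^{d}$, Poisson summation turns $S_{j}$ into
$\sum_{\n\in\Z^{d}}e^{-\pi|\n+hr|^{2}/\theta_{j}^{2}}$. The term $\n=0$ of
this series is $g_{j}:=e^{-|r|^{2}/(2s\chi_{j}^{2})}$. In the other terms
$|\n+hr|\geq|\n|/2$, because $|hr|_{\infty}\leq\frac{1}{4}$. Apply
\eqref{eq:lattice} with $(\theta,m)=(\theta_{j},M)$ to the frequencies
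outside $\G$, and with $(\theta,m)=(1/(2\theta_{j}),1)$ to the terms
$\n\neq0$ of the series. This gives
\[
|S_{j}-g_{j}|\leq2d\,(1+2\theta_{j})^{d}
\left(e^{-\pi\theta_{j}^{2}M^{2}}+e^{-\pi/(4\theta_{j}^{2})}\right).
\]
Since
$\rho_{\min}h\leq\theta_{j}/(2\sqrt{\pi})\leq\smax\chi_{j}h\leq\rho_{\max}h$,
the right-hand side is at most $C(1+\smax\chi_{j}h)^{d}\,\egrid$. By
\eqref{eq:weights},
\begin{equation}
\Big|(2\pi s)^{d/2}Q(s)-\sum_{j=0}^{N_{t}}u_{j}g_{j}\Big|\leq CD\,\egrid.\label{eq:omega}
\end{equation}
For the squared exponential, this is the claim.

\emph{The sum over $j$.} In the Mat\'ern case let
$f(t):=u(t)e^{-ce^{-t}}$, where $c:=\nu|r|^{2}/(2s)\geq0$. This function
is entire and Schwartz on $\R$. It satisfies $f(t_{j})=u(t_{j})g_{j}$,
and $\hat{f}(0)=\varphi(|r|/\sqrt{s})$ by \eqref{eq:mixture}. For
$|\eta|\leq B:=(1-\delta)\pi/2$ we have
\[
|f(t+i\eta)|\leq\Gamma(\nu)^{-1}e^{\nu t-e^{t}\cos B}.
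\]
The right-hand side vanishes as $t\to\pm\infty$ and has integral
$(\cos B)^{-\nu}$. Shifting the Fourier integral to the line
$\eta=-B\,\mathrm{sgn}\,\xi$ therefore gives
$|\hat{f}(\xi)|\leq(\cos B)^{-\nu}e^{-2\pi B|\xi|}$. By Poisson summation
and $\Delta t\leq\tau$,
\[
\Big|\Delta t\sum_{j\in\Z}f(t_{j})-\hat{f}(0)\Big|
\leq\sum_{m\neq0}|\hat{f}(m/\Delta t)|
\leq Ce^{-\frac{(1-\delta)\pi^{2}}{\Delta t}}.
\]
Passing from this infinite sum to $\sum_{j=0}^{N_{t}}u_{j}g_{j}$ only
removes or halves terms with $j\leq0$ or $j\geq N_{t}$. As
$0\leq f(t)\leq u(t)\leq C\min\{e^{\nu t},e^{-\alpha t}\}$, two geometric
series bound their contribution by
$C(e^{\nu t_{\min}}+e^{-\alpha t_{\max}})$. Hence
\begin{equation}
\Big|\sum_{j=0}^{N_{t}}u_{j}g_{j}-\varphi\left(|r|/\sqrt{s}\right)\Big|
\leq C\etrap.\label{eq:t}
\end{equation}
Adding \eqref{eq:omega} and \eqref{eq:t} proves the lemma.
\end{proof}

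\begin{proof}[Proof of Lemma \ref{lem:complex}]
Rewrite the ellipse \eqref{eq:ellipse} as
\[
z(\phi)=\frac{\bar{\sigma}}{2}
\left[(1-q^{2})(2+e^{i\phi})+q^{2}(2+2\cos\phi)\right].
\]
The circle $2+e^{i\phi}$ lies in the convex sector
$\{z\neq0:|\arg z|\leq\pi/6\}$, and $2+2\cos\phi\geq0$. So $E$ lies in
this sector too. Also $|z|\leq2\smax$ on $E$. For $a,b\in E$ it follows
that
\[
\mathrm{Re}(a^{2}+b^{2})\geq\tfrac{1}{2}\left(|a|^{2}+|b|^{2}\right)\geq|ab|.
\]
Take absolute values term by term in \eqref{eq:Q}, and apply
\eqref{eq:lattice} with $m=0$ and $\theta=\sqrt{2\pi|ab|}\,\chi_{j}h$.
Using $|ab|\leq4\smax^{2}$ and \eqref{eq:weights}, we obtain
\[
|H(a,b)|\leq2d\sum_{j=0}^{N_{t}}u_{j}
\left(|ab|\,\chi_{j}h+\sqrt{|ab|/(2\pi)}\right)^{d}
\leq CD\,\smax^{d}=:L\qquad\text{on }E\times E.
\]

Now write $H-I_{1}I_{2}H=(H-I_{1}H)+I_{1}R$, where $R:=H-I_{2}H$ is again
entire. By \eqref{eq:cheb}, we have $|H-I_{1}H|\leq L\echeb$ on
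$J\times J$ and $|R|\leq L\echeb$ on $E\times J$. On $J\times J$, the
definition of $\Lambda_{N_{\sigma}}$ then gives
$|I_{1}R|\leq\Lambda_{N_{\sigma}}L\echeb$, while a further use of
\eqref{eq:cheb} gives
\[
|I_{1}R|\leq|R|+|R-I_{1}R|\leq(1+\echeb)L\echeb.
\]
Since $\min\{\Lambda_{N_{\sigma}},1+\echeb\}\geq1$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}\label{app:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a=\sigma(x)$, $b=\sigma(y)$, and $s=a^{2}+b^{2}$. From \eqref{eq:K},
\eqref{eq:identity}, and $|w|\leq1$,
\[
|\K(x,y)-\tilde{\K}(x,y)|
\leq\left|(2\pi s)^{-d/2}\varphi\left(|r|/\sqrt{s}\right)-Q(s)\right|
+(ab)^{-d}\left|(H-I_{1}I_{2}H)(a,b)\right|.
\]
Since $(2\pi s)^{-d/2}\leq\smin^{-d}$ and
$(ab)^{-d}\smax^{d}\leq\smin^{-d}\kappa^{d}$, Lemmas \ref{lem:real} and
\ref{lem:complex} give \eqref{eq:main}.

To deduce \eqref{eq:KL}, note first that $D\leq(1+\smax/8)^{d}$. Suppose
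that $t_{\max}\geq0$, which includes the squared-exponential case. Then
$1\leq C\chi_{\max}^{d}$, so
\[
\smin^{-d}\kappa^{d}\leq C\smin^{-2d}\rho_{\max}^{d},\qquad
\smin^{-d}\,\egrid\leq CN_{\sigma}^{2}\,\kappa^{d}
\left[\frac{\chi_{\max}}{\smin}\right]^{d}\eF.
\]
Thus \eqref{eq:main} implies \eqref{eq:KL} term by term, with constant
$CD\max\{1,\smin^{-2d}\}$. If instead $t_{\max}<0$, then $\etrap\geq1$.
As $\echeb\leq2\kappa$ and $\egrid\leq2$, the right-hand side of
\eqref{eq:main} is then at most $CD\kappa^{d+2}\smin^{-d}\etrap$, and
\eqref{eq:KL} holds again.
\end{proof}

\section{Dependence on the length scales\label{app:scales}}

The following examples justify Remark \ref{rem:scales}. In both we take
$d=1$, $w\equiv1$, and $x=y=0$.

\emph{Small scales.} Consider the squared exponential with
$J=[\ell,3\ell]$, $\sigma(0)=2\ell$, and $N_{\sigma}=1$. Let
$\Delta\omega\to0$ and $M\Delta\omega\to\infty$. Then $\eF\to0$, and the
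expression inside the $O$ in \eqref{eq:KL} tends to $6\ell$. On the other
hand, $\K(0,0)=(16\pi\ell^{2})^{-1/2}$, and \eqref{eq:identity} and Lemma
\ref{lem:real} give
\[
\frac{\tilde{\K}(0,0)}{\K(0,0)}\longrightarrow
\frac{\sqrt{8}}{16}\left(\frac{1}{\sqrt{2}}+\frac{6}{\sqrt{10}}
+\frac{9}{\sqrt{18}}\right)=\frac{1}{2}+\frac{3}{4\sqrt{5}}<1.
\]
So the constant in \eqref{eq:KL} must grow at least like $\smin^{-2}$ as
$\ell\to0$. In the Mat\'ern case the limiting ratio is multiplied by
$\sum_{j}u_{j}$, which is within $C\etrap$ of $1$ by \eqref{eq:t}. Fixing
a quadrature with $\etrap$ sufficiently small and letting $\ell\to0$ again
rules out any constant independent of the scales.

\emph{Large scales.} For either kernel, fix all the adjustable parameters,
take $J=[\ell,\ell+1]$ and $\sigma(0)=\ell$, and let $\ell\to\infty$. Then
$\echeb\leq\ell^{-2}$, so the expression inside the $O$ in \eqref{eq:KL}
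is $O(1/\ell)$, as is $\K(0,0)$. Since $\ell$ is an interpolation node,
$\tilde{\K}(0,0)=Q(2\ell^{2})$. All terms of this sum are positive, and
those with $\n=0$ contribute the fixed amount
$\Delta\omega\sum_{j}u_{j}\chi_{j}$. So the constant in \eqref{eq:KL} must
grow at least like $\ell$, which is the growth rate of $D$.

\end{document}
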